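# Statistical Inference of the Value of Zero-Sum Games without Unique Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum games are the basic model of learning against an opponent. The value of a game is the payoff that either player can secure. We study confidence intervals (CIs) for the value from noisy observations of play. When the equilibrium is not unique, the plug-in estimator need not be asymptotically normal, and the sampling frequencies produced by self-play need not converge. We propose an estimator that is $\sqrt n$-consistent and, after studentization, asymptotically standard normal in **every** finite zero-sum Markov game, discounted or undiscounted. The data may be collected adaptively, provided that exploration does not vanish. The estimator needs only a routine that computes values. When the value is differentiable and the design converges, it agrees to first order with the delta method. The same theory covers every locally Lipschitz, directionally differentiable function of a mean vector. We also obtain normal inference for nonparametric games with saddle points, and construct a max–min problem without saddle points for which no such estimator exists.

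## 1 Introduction

Many learning problems are games between two players with opposite interests. Examples include competitive reinforcement learning (Littman, 1994), adversarial training (Madry et al., 2018) and classification under fairness constraints (Agarwal et al., 2018). The value of the game measures the best performance that can be guaranteed against the opponent. Since payoffs and dynamics are learned from data, an estimate of the value should come with a measure of its uncertainty.

Two features make this difficult. Equilibria are often not unique, for instance because several moves have the same consequences. The value is then typically not differentiable in the model parameters. In addition, the data often come from self-play. When several strategies are equally good, the players may keep moving among them, and even sample means can have non-normal limits (Zhang, Janson and Murphy, 2020).

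We consider the following question. *Does every zero-sum Markov game admit a Wald interval for its value under such data?* By a Wald interval for $V$, we mean $T_n\pm z_{\alpha/2}S_n/\sqrt n$, where $S_n=O_p(1)$, $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile, and
$$\sqrt n\,(T_n-V)/S_n\xrightarrow{d}N(0,1).$$

In the statistics literature, Shapiro (1991, 2008) derived the generally non-normal limits of empirical optimal values and saddle values. The ordinary bootstrap fails at points of nondifferentiability (Dümbgen, 1993; Fang and Santos, 2019). Subsampling and the numerical delta method (Politis and Romano, 1994; Hong and Li, 2018) give pointwise valid intervals. They require a tuning sequence and a stable limit law for the underlying estimator.

More is known for linear programs. Voronin (2025) obtained asymptotically normal inference without uniqueness, which covers matrix games under independent sampling. See also Budanova and Mbakop (2026), and Ben-Michael (2025) for conditional programs. These results do not treat adaptive designs, and the value of a Markov game is in general not given by a linear program.

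In the machine learning literature, work on Markov games has concentrated on error bounds (Zhang, Kakade, Başar and Yang, 2020; Abe and Kaneko, 2021). Normal inference under ties has been developed for a single decision maker. Luedtke and van der Laan (2016) evaluate each fitted policy on later observations and weight the evaluations by inverse standard deviations. Shi et al. (2022) establish such a method for infinite-horizon and on-policy reinforcement learning. Whitehouse et al. (2025) and Lu et al. (2026) use softmax smoothing. These methods rely on the target being a maximum over policies. To our knowledge, the question above has remained open for Markov games.

We answer it affirmatively. First, our interval has asymptotically exact coverage in every finite Markov game, with no uniqueness or margin condition. This includes undiscounted games, where an optimal strategy may not exist. The result follows from a general theorem for locally Lipschitz, directionally differentiable targets.

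Second, the design may depend on all past data and need not converge. A single self-play trajectory is allowed, without a stationarity assumption.

Third, the interval coincides to first order with the delta-method interval when the target is differentiable and the design converges. The estimator also remains $\sqrt n$-consistent uniformly near degenerate games.

Lastly, we identify a limit to such results. Wald inference extends to nonparametric games with saddle points. It can be impossible for a max–min value without saddle points, even when there is only one unknown Bernoulli parameter.

Our main technical tool is an identity for cones (Lemma 1). From averages of a function over a small ball and over its boundary, we build an affine function. If the original function is a cone, the affine function is exact at the apex, wherever the apex lies. This removes the first-order bias of nonsmoothness without locating the singularity. The slope of the affine function is the spherical gradient estimator of Flaxman et al. (2005), and our correction concerns its intercept. We combine the resulting evaluations with the weighting of Luedtke and van der Laan (2016) and Shi et al. (2022). Hadad et al. (2021) use related weights for adaptive experiments.

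Section 2 describes the model. Section 3 gives the method, its theory and its applications. Section 4 treats nonparametric games, and Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2 The value of a game in infinite-horizon settings

A finite zero-sum Markov game has a state space $\mathcal S$ and action sets $\mathcal A$ and $\mathcal B$. Playing $z=(s,a,b)$ produces a reward $R\in[0,1]$ for the first player and a next state $S'$. We record the outcome as $X=(R,e_{S'})$, where $e_{S'}$ is the indicator vector of $S'$. Its mean $\mu_z$ lists the mean reward and the transition probabilities. Write $\mu=(\mu_z)_z$.

Fix an initial distribution $\nu$. For $\gamma\in[0,1)$ and stationary randomized strategies $x,y$, define
$$J_\gamma(x,y;\mu)=(1-\gamma)\,\mathbb E^{x,y}_\nu\sum_{k\ge0}\gamma^kR_k,\qquad V_\gamma(\mu)=\max_x\min_yJ_\gamma(x,y;\mu).$$
Shapley (1953) proved that $V_\gamma$ is the value of the discounted game. The limit $V_1=\lim_{\gamma\uparrow1}V_\gamma$ exists (Bewley and Kohlberg, 1976) and is the value of the long-run average game (Mertens and Neyman, 1981). Matrix games correspond to $|\mathcal S|=1$.

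We work in a more general model. There is a finite set $\mathcal Z$ of *sources*. Source $z$ has a law $P_z$ on a bounded subset of a Euclidean space, with mean $\mu_z$ and covariance $\Sigma_z$. The target is $f(\mu)$, for a known real-valued Borel function $f$. Let
$$\Sigma=\operatorname{diag}(\Sigma_z:z\in\mathcal Z),\qquad \mathcal H=\operatorname{range}(\Sigma),\qquad d=\dim\mathcal H\ge1.$$
Empirical means lie in $\mu+\mathcal H$, so we impose regularity on $f$ only along this affine space. This matters for $V_1$, which can jump when an impossible transition becomes possible.

Data arrive in rounds $t=1,\dots,n$. Each round consists of a fixed number $K$ of queries $(Z_{t,k},X_{t,k})$, $1\le k\le K$. The source $Z_{t,k}$ may depend on everything that precedes it. Given that history and $Z_{t,k}=z$, the outcome $X_{t,k}$ has law $P_z$. Let $\mathcal F_t$ be the information available before round $t$, and set
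$$n_t(z)=\sum_{k=1}^K\mathbb I(Z_{t,k}=z),\qquad m_t(z)=\mathbb E\{n_t(z)\mid\mathcal F_t\}.$$
We assume that positive $\mathcal F_t$-measurable estimates $\widehat m_t(z)$ are available. Examples are given in Section 3.4.

## 3 Inference of the value under adaptive sampling

### 3.1 The challenge

Let $\widehat\mu$ be the vector of empirical means. Near a degenerate game,
$$f(\widehat\mu)-f(\mu)\approx\varphi(\widehat\mu-\mu),$$
where $\varphi$ is positively homogeneous but not linear. For a matrix game with all mean payoffs equal, $\varphi$ is the value function itself. The nonlinearity has the same order as the sampling error.

With one player, one can learn a policy whose regret is negligible and then evaluate it. In a game, the learned strategies can be exploitable by order $n^{-1/2}$, as happens already in noisy matching pennies. In an undiscounted game, there may not even be nearly optimal stationary strategies (Blackwell and Ferguson, 1968).

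We instead learn an affine function $\Lambda_t$ whose value at the unknown point $\mu$ is very close to $f(\mu)$. Its slope need not converge. The following identity makes this possible.

**Lemma 1.** *Let $\varphi$ be a Lipschitz function on a $d$-dimensional Euclidean space such that $\varphi(uh)=u\varphi(h)$ for all $u\ge0$. Let $\eta$ and $\xi$ be uniform on the unit ball and the unit sphere, respectively. For every $h$ and every $\rho>0$,*
$$(d+1)\,\mathbb E\varphi(h+\rho\eta)-d\,\mathbb E\varphi(h+\rho\xi)-\frac d\rho\,\mathbb E\{\varphi(h+\rho\xi)\,\xi\}^{\top}h=0.\tag{1}$$

Since (1) holds for every ratio $\|h\|/\rho$, the radius can have the same order as the estimation error.

### 3.2 Method

All auxiliary randomness below comes from independent seeds that are independent of the data.

**Fitting an affine function.** Compute the empirical means $\widehat\mu_{t,z}$ and covariances $\widehat\Sigma_{t,z}$ from rounds $1,\dots,t-1$. Set them to zero for sources not yet queried. Let $\mathcal H_t$ be the range of $\widehat\Sigma_t=\operatorname{diag}(\widehat\Sigma_{t,z})$, and let $d_t$ be its dimension. Put
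$$\rho_t=t^{-1/2},\qquad M_t=\lceil\log^2(t+1)\rceil,\qquad F_t(u)=\frac{f(\widehat\mu_t+\rho_tu)-f(\widehat\mu_t)}{\rho_t}.$$
Draw $M_t$ independent pairs $(\eta_j,\xi_j)$, uniformly from the unit ball and the unit sphere of $\mathcal H_t$. Define
$$q_t=\frac1{M_t}\sum_j\{(d_t+1)F_t(\eta_j)-d_tF_t(\xi_j)\},\qquad g_t=\frac{d_t}{M_t}\sum_jF_t(\xi_j)\,\xi_j,$$
with $q_t=0$ and $g_t=0$ if $d_t=0$. The fitted function is
$$\Lambda_t(\theta)=f(\widehat\mu_t)+\rho_tq_t+g_t^\top(\theta-\widehat\mu_t).$$

**Evaluating it on the next round.** Let $g_{t,z}$ be the block of $g_t$ that belongs to source $z$. Fix $\tau\ge0$, and define
$$\widehat v_t=\sum_z\frac{g_{t,z}^\top\widehat\Sigma_{t,z}\,g_{t,z}}{\widehat m_t(z)},\qquad \widehat\sigma_t=\max(\widehat v_t^{1/2},\tau).\tag{2}$$
If the maximum is zero, set $\widehat\sigma_t=1$. With independent random signs $\zeta_t$, let
$$Y_t=f(\widehat\mu_t)+\rho_tq_t+\sum_{k=1}^K\frac{g_{t,Z_{t,k}}^\top(X_{t,k}-\widehat\mu_{t,Z_{t,k}})}{\widehat m_t(Z_{t,k})}+(\widehat\sigma_t^2-\widehat v_t)^{1/2}\zeta_t.$$
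The last term vanishes unless the estimated variance is small.

**Combining the evaluations.** The estimator and its scale are
$$\widetilde V_n=\frac{\sum_{t=1}^nY_t/\widehat\sigma_t}{\sum_{t=1}^n1/\widehat\sigma_t},\qquad\widetilde\sigma_n=\frac n{\sum_{t=1}^n1/\widehat\sigma_t}.\tag{3}$$
The proposed CI is $\widetilde V_n\pm z_{\alpha/2}\widetilde\sigma_n/\sqrt n$. It uses $O(n\log^2n)$ evaluations of $f$, and no equilibria or derivatives.

### 3.3 Theory

We need three conditions.

**(A1.)** For some $\delta,\kappa>0$, $f$ is $\kappa$-Lipschitz on $\mathbb B=\{\mu+h:h\in\mathcal H,\ \|h\|\le\delta\}$. The limit $\varphi(h)=\lim_{u\downarrow0}\{f(\mu+uh)-f(\mu)\}/u$ exists for every $h\in\mathcal H$.

**(A2.)** There is a constant $m_0>0$ with $m_t(z)\ge m_0$ for all $t,z$. In addition, $\max_z|\widehat m_t(z)-m_t(z)|\to0$ almost surely.

**(A3.)** Either $\tau>0$, or there is an $e\in\mathcal H$ such that $f(\theta+ue)-f(\theta)\ge u$ whenever $u>0$ and $\theta,\theta+ue\in\mathbb B$.

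Condition A1 allows $\varphi$ to be nonlinear, and neither convex nor concave. We show below that it holds in every finite Markov game. Condition A2 requires exploration but allows $m_t$ to fluctuate forever. Condition A3 prevents a vanishing variance, and can always be met by choosing $\tau>0$.

**Theorem 1 (normality).** *Under A1–A3,*
$$\sqrt n\,\widetilde\sigma_n^{-1}\{\widetilde V_n-f(\mu)\}\xrightarrow{d}N(0,1).$$
*Moreover, there are constants $0<c<C<\infty$ such that $c\le\liminf\widetilde\sigma_n\le\limsup\widetilde\sigma_n\le C$ almost surely.*

The next result concerns the setting of the ordinary delta method.

**Theorem 2 (no loss in regular cases).** *Assume A1–A3. Suppose that $\varphi(h)=g_*^\top h$ for some $g_*\in\mathcal H$, and that $m_t(z)\to m(z)$ in probability for constants $m(z)$. If*
$$\sigma^2:=\sum_z g_{*,z}^\top\Sigma_z\,g_{*,z}/m(z)\ge\tau^2,$$
*then $\widetilde V_n=f(\widehat\mu_{n+1})+o_p(n^{-1/2})$ and $\widetilde\sigma_n\to\sigma$ in probability.*

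Theorem 1 is a statement about each fixed model. Nondifferentiable targets do not admit regular estimators (Hirano and Porter, 2012), so the behavior at nearby models needs separate attention. Define
$$\overline\Lambda_n=\frac{\widetilde\sigma_n}{n}\sum_{t=1}^n\frac{\Lambda_t}{\widehat\sigma_t},\qquad w_n=\sup\Big\{|\overline\Lambda_n(\theta)-f(\theta)|:\ \theta-\widehat\mu_{n+1}\in\mathcal H_{n+1},\ \|\theta-\widehat\mu_{n+1}\|^2\le\frac{\log n}{n}\Big\}.$$
Taking a supremum over a confidence set is the device of Berger and Boos (1994).

Fix $K$, $m_0$, $\lambda>0$ and a bound on the observations. Let $\mathcal M$ consist of all models and designs with these constants such that:

- $m_t\ge m_0$ for all $t$;
- the mean $\theta$ belongs to $\mu+\mathcal H$ and satisfies $\|\theta-\mu\|\le\delta/2$;
- the covariance has range $\mathcal H$, and its nonzero eigenvalues are at least $\lambda$.

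**Theorem 3 (uniform guarantees).** *Suppose that $\tau>0$, that $\widehat m_t=m_t$, and that $f$ is bounded, and Lipschitz on $\mathbb B$.*

*(i) $\sqrt n\{\widetilde V_n-f(\theta)\}$ is bounded in probability, uniformly over $n$ and $\mathcal M$.*

*(ii) $\liminf_n\inf_{\mathcal M}\Pr\{|\widetilde V_n-f(\theta)|\le z_{\alpha/2}\widetilde\sigma_n/\sqrt n+w_n\}\ge1-\alpha$.*

*(iii) If the restriction of $f$ to $\mathbb B$ has a Lipschitz gradient near $\mu$, then $w_n=o_p(n^{-1/2})$ under each member of $\mathcal M$ with mean $\mu$.*

Thus widening the CI by $w_n$ makes it uniformly valid, at no first-order cost at smooth points.

### 3.4 Applications

For a Markov game, let $f(\theta)=V_\gamma(\theta)$ if $\theta$ has valid transition probabilities and mean rewards in $[-1,2]$. Otherwise let $f(\theta)=0$.

**Lemma 2.** *For every finite zero-sum Markov game and every $\gamma\in[0,1]$, this function satisfies A1. If there is no $z$ at which the reward is almost surely a function of the next state, then A3 holds with $\tau=0$.*

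The Lipschitz property is essentially due to Solan (2003). Attia et al. (2025) study the directional derivatives. We include a short proof of what we need.

**Corollary 1.** *For every finite zero-sum Markov game, every $\gamma\in[0,1]$, every $\tau>0$ and every design satisfying A2, the proposed CI is a Wald interval for $V_\gamma(\mu)$. Under the reward condition in Lemma 2, one may take $\tau=0$.*

**Example 1 (Generative model).** Query each triple once per round. Then $m_t=\widehat m_t=1$, and Corollary 1 applies with no condition on the transition structure.

**Example 2 (Self-play with bandit feedback).** In a matrix game, take $K=1$. The players draw independently from known mixed strategies $x_t,y_t$, produced by any learning algorithms. If each action has probability at least $\epsilon$, then A2 holds with $\widehat m_t(a,b)=x_t(a)y_t(b)$.

**Example 3 (A single trajectory).** Suppose that each state can be reached from every other under some sequence of action pairs. Divide one trajectory into rounds of length $K=|\mathcal S|$. Before each round, the players choose known stationary strategies that give every action probability at least $\epsilon$.

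If $p_*$ is the smallest positive transition probability, then $m_t(z)\ge(\epsilon^2p_*)^K$. Let $\widehat m_t(z)$ be the expected visit count from the current state under the empirical kernel, floored at $1/t$. Any transition law may be used at unvisited triples. Once all triples have been visited, coupling the two $K$-step processes gives
$$|\widehat m_t(z)-m_t(z)|\le K^2\max_{z'}\|\widehat\mu_{t,z'}-\mu_{z'}\|_1+1/t.$$
This tends to zero almost surely by Lemma 4 in the appendix, so A2 holds.

**Example 4 (Linear programs).** Let $\mu=(A,b,c)$ and $f(\mu)=\max\{c^\top x:Ax\le b,\ x\ge0\}$, with $f=0$ where the value is not finite. Suppose that $Ax_0<b$ and $A^\top y_0>c$ for some $x_0,y_0\ge0$.

These inequalities persist near $\mu$ with some slack $\epsilon>0$. Every optimal $x$ then satisfies $\epsilon\|x\|_1\le y_0^\top b-c^\top x_0$, and the same bound holds for dual solutions. Hence $f$ is locally the saddle value of the Lagrangian over fixed compact sets, and is Lipschitz. It is also semialgebraic, so A1 follows as in the proof of Lemma 2. Neither solution needs to be unique.

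## 4 Extensions to nonparametric games

### 4.1 Games with saddle points

In adversarial learning, the payoff often depends on the whole data distribution. Let $W_1,W_2,\dots$ be independent and identically distributed, and let
$$J(x,y)=\mathbb E\,\ell(x,y;W),\qquad(x,y)\in\mathcal X\times\mathcal Y.$$
Write $\widehat J_t$ for the empirical payoff based on $W_1,\dots,W_{t-1}$, with $\widehat J_1=0$. Let $\omega(G,u)$ be the modulus of continuity of $G$ at distance $u$, in the maximum metric on $\mathcal X\times\mathcal Y$.

**(A4.)** The sets $\mathcal X,\mathcal Y$ are compact metric spaces. The function $\ell$ is bounded, measurable, and continuous in $(x,y)$. Moreover,
$$\lim_{u\downarrow0}\limsup_{t\to\infty}\sqrt t\,\mathbb E\,\omega(\widehat J_t-J,u)=0.$$

**(A5.)** A solver uses $W_1,\dots,W_{t-1}$ to return $(x_t,y_t)$ such that
$$\max_x\widehat J_t(x,y_t)-\min_y\widehat J_t(x_t,y)\le\epsilon_t,$$
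where $\epsilon_t=o(t^{-1/2})$ is deterministic.

The last part of A4 is the usual equicontinuity condition for empirical processes. It holds, for example, when $\ell$ is uniformly Lipschitz on compact Euclidean parameter sets. Solutions satisfying A5 exist for concave–convex games and for games played in mixed strategies. The solver may select among them arbitrarily.

Here no smoothing is needed. Let $\widehat v_t$ be the empirical variance of $\ell(x_t,y_t;W_i)$ over $i<t$, with $\widehat v_1=0$. Define $\widehat\sigma_t$ as in (2), and use (3) with
$$Y_t=\ell(x_t,y_t;W_t)+(\widehat\sigma_t^2-\widehat v_t)^{1/2}\zeta_t.$$

**Theorem 4.** *Under A4–A5, $J$ has a saddle point; let $V$ be its value. Suppose that $\tau>0$, or that $\operatorname{Var}\ell(x,y;W)>0$ at every saddle point. Then the conclusions of Theorem 1 hold with $V$ in place of $f(\mu)$.*

*If, in addition, the saddle point $(x_*,y_*)$ is unique and the variance there is $\sigma^2\ge\tau^2$, then $\widetilde\sigma_n\to\sigma$ in probability and*
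$$\widetilde V_n=\frac1n\sum_{t=1}^n\ell(x_*,y_*;W_t)+o_p(n^{-1/2}).$$

### 4.2 Games without saddle points

If the second player observes the first player's choice, the natural target is $\max_x\min_yJ(x,y)$, and a saddle point need not exist. Wald inference can then be impossible for every procedure.

**Theorem 5 (impossibility).** *There is a game satisfying A4, with $W\sim\operatorname{Bernoulli}(\theta)$, whose max–min value $V(\theta)$ is Lipschitz and has the following property. No possibly randomized statistics $T_n$ and $S_n>0$ satisfy, for every $\theta\in[1/4,3/4]$, both*
$$S_n=O_p(1)\qquad\text{and}\qquad\sqrt n\{T_n-V(\theta)\}/S_n\xrightarrow{d}N(0,1).$$

The plug-in estimator is $\sqrt n$-consistent in this example, so the obstruction concerns normality. The theorem also shows that directional differentiability cannot be deleted from A1.

Hirano and Porter (2012) rule out guarantees that hold under local perturbations of the model. Theorem 5 rules out even a pointwise guarantee. Its proof combines a local argument of their kind with the Baire category theorem. See Dembo and Peres (1994) for earlier topological arguments about pointwise consistency.

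## 5 Discussion

### 5.1 Comparison with other approaches

For a finite game, one could try to identify the pattern of ties by thresholding and then apply the delta method. Estimators based on consistent selection typically have unbounded normalized risk near the degenerate models (Leeb and Pötscher, 2008). Our procedure makes no such selection, and its error is uniformly of order $n^{-1/2}$ in probability by Theorem 3(i).

One could also keep only a predetermined number of observations from each source and apply subsampling. This restores independence but discards data, even in regular problems.

### 5.2 Relation to semismoothness

A tangent plane at $\widehat\mu$ has error $o(\|\widehat\mu-\mu\|)$ at $\mu$ when $f$ is semismooth (Qi and Sun, 1993). Locally Lipschitz semialgebraic functions have this property (Bolte et al., 2009). This offers another route for finite games when generalized gradients can be computed.

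Lemma 1 supplies an averaged version that uses only function values and only A1. For example, $f(u)=u^2\sin(1/u)$ satisfies A1 at zero, although $f(u)-uf'(u)$ is not $o(|u|)$.

### 5.3 Limitations

The results are asymptotic for a fixed game, and we give no rate for the coverage error. Condition A2 excludes vanishing exploration. In Example 3, $m_t$ generally depends on the state at the start of the round, so Theorem 1 applies but Theorem 2 need not. The widening $w_n$ requires a global optimization, whereas the Wald interval does not. Finally, Voronin (2025) treats linear programs with discontinuous values, which A1 excludes.

## Appendix A. Technical proofs

The letters $c,C$ denote positive constants that may differ between occurrences. We use the following martingale central limit theorem (Hall and Heyde, 1980, Chapter 3). If a triangular array of martingale differences is uniformly bounded, and the average conditional variance in row $n$ tends to one in probability, then the row sum divided by $\sqrt n$ converges in distribution to $N(0,1)$.

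### A.1 A sketch for the proof of Theorem 1

For any number $V$, definition (3) gives
$$\frac{\sqrt n(\widetilde V_n-V)}{\widetilde\sigma_n}=\frac1{\sqrt n}\sum_{t=1}^n\frac{Y_t-V}{\widehat\sigma_t}.\tag{4}$$
The proof has three steps. We first show that the summands are eventually bounded. We then use Lemma 1 to show that their conditional means sum to $o_p(\sqrt n)$ when $V=f(\mu)$. Finally, we show that their conditional variances tend to one.

### A.2 Proof of Lemma 1

The function $\varphi$ is differentiable almost everywhere. At each point of differentiability, homogeneity gives $x^\top\nabla\varphi(x)=\varphi(x)$. Hence
$$\operatorname{div}\{\varphi(x)\,x\}=(d+1)\varphi(x)\quad\text{almost everywhere}.$$
This vector field is Lipschitz on the ball with center $h$ and radius $\rho$, so the divergence theorem applies. The ratio of surface area to volume is $d/\rho$. Therefore
$$(d+1)\,\mathbb E\varphi(h+\rho\eta)=\frac d\rho\,\mathbb E\{\varphi(h+\rho\xi)\,(h+\rho\xi)^\top\xi\}.$$
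Since $\|\xi\|=1$, this is (1). $\square$

### A.3 Two auxiliary lemmas

The first lemma is a version of the weighting argument of Luedtke and van der Laan (2016) and Shi et al. (2022).

**Lemma 3.** *Let $(\mathcal G_t)$ be a filtration. Let $\widehat\sigma_t>0$ and the event $B_t$ be $\mathcal G_t$-measurable, and let $Y_t$ be finite and $\mathcal G_{t+1}$-measurable. Set*
$$b_t=\mathbb E\{\mathbb I_{B_t}(Y_t-V)\mid\mathcal G_t\},\qquad D_t=\mathbb I_{B_t}(Y_t-V)-b_t.$$
*Suppose that:*

*(a) almost surely, $B_t$ occurs for all large $t$, and on $B_t$ we have $|Y_t|\le C$ and $c\le\widehat\sigma_t\le C$;*

*(b) $\sum_{t\le n}|b_t|=o_p(\sqrt n)$;*

*(c) $\mathbb E(D_t^2\mid\mathcal G_t)/\widehat\sigma_t^2\to1$ almost surely.*

*Then the conclusions of Theorem 1 hold with target $V$.*

*Suppose further that $\widehat\sigma_t\to\sigma$ and $D_t-D_t^*\to0$ in probability, where $\sigma$ is a constant and the $D_t^*$ are uniformly bounded martingale differences for the same filtration. Then $\widetilde\sigma_n\to\sigma$ in probability, and $\sqrt n(\widetilde V_n-V)=n^{-1/2}\sum_{t\le n}D_t^*+o_p(1)$.*

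*Proof.* By (a), the terms with $B_t^c$ have an almost surely finite sum. By (b), expression (4) therefore equals $n^{-1/2}\sum_{t\le n}D_t/\widehat\sigma_t+o_p(1)$. The martingale central limit theorem applies by (a) and (c). The bounds on the harmonic mean $\widetilde\sigma_n$ follow from (a).

Under the further assumptions, $D_t/\widehat\sigma_t-D_t^*/\sigma$ are uniformly bounded martingale differences that tend to zero in $L^2$. Their sum is thus $o_p(\sqrt n)$. Bounded convergence also gives $n^{-1}\sum_{t\le n}\mathbb I_{B_t}/\widehat\sigma_t\to1/\sigma$ in $L^1$. Both remaining assertions follow. $\square$

For the second lemma, let
$$h_t=\widehat\mu_t-\mu,\qquad N_t(z)=\sum_{j<t}n_j(z),\qquad E_t=\Big\{\min_zN_t(z)\ge m_0t/2\Big\}.$$

**Lemma 4.** *Suppose that $m_t\ge m_0$ for all $t$. For every $\epsilon>0$,*
$$\Pr\big(E_t^c\ \text{ or }\ \|h_t\|>\epsilon\ \text{ or }\ \|\widehat\Sigma_t-\Sigma\|>\epsilon\big)\le Ce^{-ct},\qquad\mathbb E(\mathbb I_{E_t}\|h_t\|^2)\le C/t.$$
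*The constants depend only on $\epsilon$, $K$, $m_0$, the dimensions and the bound on the observations. Moreover, $\mathcal H_t=\mathcal H$ whenever $\|\widehat\Sigma_t-\Sigma\|$ is below the smallest nonzero eigenvalue of $\Sigma$.*

*Proof.* The sum $\sum_{j<t}\{n_j(z)-m_j(z)\}$ is a martingale with bounded increments. So are the sums of
$$X-\mu_z\qquad\text{and}\qquad(X-\mu_z)(X-\mu_z)^\top-\Sigma_z$$
over past queries of $z$, when indexed by all queries.

For any $\epsilon'>0$, Azuma's inequality shows that each coordinate of these sums exceeds $\epsilon't$ in absolute value with exponentially small probability. This bounds $\Pr(E_t^c)$. On $E_t$, division by $N_t(z)\ge m_0t/2$ gives the rest of the first claim. The sum of $X-\mu_z$ has second moment at most $Ct$, which gives the second claim.

Finally, $X-\mu_z\in\operatorname{range}(\Sigma_z)$ almost surely, so $\mathcal H_t\subseteq\mathcal H$. Under the stated inequality, $\widehat\Sigma_t$ is positive definite on $\mathcal H$. $\square$

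### A.4 Proof of Theorem 1

Let $\mathcal G_t$ be generated by $\mathcal F_t$, the seeds for the ball and sphere draws through round $t$, and $\zeta_1,\dots,\zeta_{t-1}$. Write $r_t=\|h_t\|+\rho_t$. We verify Lemma 3 with $V=f(\mu)$.

*Step 1: boundedness.* Define the $\mathcal F_t$-measurable event
$$B_t^0=E_t\cap\{\mathcal H_t=\mathcal H\}\cap\{r_t\le\delta/2\}\cap\{m_0/2\le\widehat m_t(z)\le2K\text{ for all }z\}.$$
By Lemma 4, A2 and the Borel–Cantelli lemma, almost surely $r_t\to0$, $\widehat\Sigma_t\to\Sigma$, and $B_t^0$ occurs for all large $t$.

On $B_t^0$ we have $h_t\in\mathcal H$, and $|F_t|\le\kappa$ on the unit ball. Hence
$$|q_t|\le(2d+1)\kappa,\qquad\|g_t\|\le d\kappa,\tag{5}$$
and both $|Y_t|$ and $\widehat\sigma_t$ are bounded by a constant.

Let $\bar q_t$ and $\bar g_t$ be the expectations of $q_t$ and $g_t$ over the ball and sphere draws. Conditional on $\mathcal F_t$, Hoeffding's inequality gives
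$$\Pr\big(B_t^0,\ |q_t-\bar q_t|+\|g_t-\bar g_t\|>\epsilon\big)\le Ce^{-c\epsilon^2M_t}.$$
This is summable in $t$, so
$$|q_t-\bar q_t|+\|g_t-\bar g_t\|\to0\quad\text{almost surely}.\tag{6}$$

If $\tau>0$, take $B_t=B_t^0$. For the case $\tau=0$, the divergence theorem gives, on $B_t^0$,
$$\bar g_t=\mathbb E_\eta\nabla f(\widehat\mu_t+\rho_t\eta),\tag{7}$$
where the gradient is taken within $\mathcal H$. By A3, $\bar g_t^\top e\ge1$. Hence $\|g_t\|\ge1/(2\|e\|)$ eventually. Since $g_t\in\mathcal H$ and $\widehat\Sigma_t\to\Sigma$, we eventually have $\widehat v_t\ge c_1$ for a constant $c_1>0$. Take $B_t=B_t^0\cap\{\widehat v_t\ge c_1\}$. Condition (a) holds in both cases.

*Step 2: conditional means.* Write $\psi(h)=f(\mu+h)-f(\mu)$ for $h\in\mathcal H$. For small $u$, the functions $h\mapsto\psi(uh)/u$ are $\kappa$-Lipschitz on the unit ball. Their pointwise convergence to $\varphi$ is therefore uniform there. It follows that $\varphi$ is Lipschitz and positively homogeneous, and that
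$$\varepsilon(r):=r^{-1}\sup_{\|h\|\le r}|\psi(h)-\varphi(h)|\to0\quad\text{as }r\downarrow0.$$

Work on $B_t$. Since $\mathbb E\xi=0$, the definitions give
$$\rho_t\bar q_t=(d+1)\,\mathbb E_\eta\psi(h_t+\rho_t\eta)-d\,\mathbb E_\xi\psi(h_t+\rho_t\xi)-\psi(h_t),$$
$$\bar g_t=\frac d{\rho_t}\,\mathbb E_\xi\{\psi(h_t+\rho_t\xi)\,\xi\}.\tag{8}$$
Thus $\psi(h_t)+\rho_t\bar q_t-\bar g_t^\top h_t$ is the left side of (1), with $\psi$ in place of $\varphi$. By Lemma 1, we may replace $\psi$ in that expression by $\psi-\varphi$. Its absolute value is consequently at most
$$\varepsilon(r_t)\,r_t\,(2d+1+d\|h_t\|/\rho_t)\le(2d+1)\,\varepsilon(r_t)\,r_t^2/\rho_t.$$
Using $r_t\le r_t^2/\rho_t$, we obtain
$$|\Lambda_t(\mu)-f(\mu)|\le\big\{(2d+1)\varepsilon(r_t)+|q_t-\bar q_t|+\|g_t-\bar g_t\|\big\}\,r_t^2/\rho_t.\tag{9}$$

Next, the sampling model gives
$$\mathbb E(Y_t\mid\mathcal G_t)=\Lambda_t(\mu)-\sum_z\Big\{\frac{m_t(z)}{\widehat m_t(z)}-1\Big\}\,g_{t,z}^\top h_{t,z}.\tag{10}$$
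Put $U_t=\mathbb I_{B_t}r_t^2/\rho_t$. By (5), (6), (9), (10) and A2, we have $|b_t|\le a_tU_t$ for finite random variables $a_t$ that tend to zero almost surely.

Lemma 4 gives $\mathbb EU_t\le Ct^{-1/2}$, so $\sum_{t\le n}U_t=O_p(\sqrt n)$. For every $\epsilon>0$,
$$\sum_{t\le n}|b_t|\le\sum_{t:\,a_t>\epsilon}a_tU_t+\epsilon\sum_{t\le n}U_t.$$
The first sum on the right is almost surely finite and does not depend on $n$. Since $\epsilon$ is arbitrary, (b) follows.

*Step 3: conditional variances.* On $B_t$,
$$D_t=\sum_{k=1}^K\frac{g_{t,Z_{t,k}}^\top(X_{t,k}-\mu_{Z_{t,k}})}{\widehat m_t(Z_{t,k})}+(\widehat\sigma_t^2-\widehat v_t)^{1/2}\zeta_t-\sum_z\frac{n_t(z)-m_t(z)}{\widehat m_t(z)}\,g_{t,z}^\top h_{t,z}.\tag{11}$$
The last term is $O(\|h_t\|)$. The summands of the first term are martingale differences within the round, and $\zeta_t$ is independent of them. Hence
$$\mathbb E(D_t^2\mid\mathcal G_t)=\sum_z\frac{m_t(z)}{\widehat m_t(z)^2}\,g_{t,z}^\top\Sigma_z\,g_{t,z}+\widehat\sigma_t^2-\widehat v_t+O(\|h_t\|).$$
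Comparison with (2) yields
$$|\mathbb E(D_t^2\mid\mathcal G_t)-\widehat\sigma_t^2|\le C\big(\|h_t\|+\|\widehat\Sigma_t-\Sigma\|+\|\widehat m_t-m_t\|\big).\tag{12}$$
The right side tends to zero almost surely, which proves (c). $\square$

### A.5 Proof of Theorem 2

On $\mathcal H$, we have $d\,\mathbb E\xi\xi^\top=I$. Thus (8) implies that, on $B_t$,
$$\|\bar g_t-g_*\|\le d\,\varepsilon(r_t)\,r_t/\rho_t.$$
By Lemma 4, $r_t/\rho_t=O_p(1)$. Together with (6), this gives $g_t\to g_*$ in probability. Hence $\widehat v_t\to\sigma^2$ and $\widehat\sigma_t\to\sigma$ in probability. Here $\sigma>0$, either because $\sigma\ge\tau>0$ or because $g_*^\top e\ge1$.

By (11), the second part of Lemma 3 applies with
$$D_t^*=\sum_{k=1}^K\frac{g_{*,Z_{t,k}}^\top(X_{t,k}-\mu_{Z_{t,k}})}{m(Z_{t,k})}.$$
On the other hand, $N_{n+1}(z)/n\to m(z)$ in probability and $h_{n+1}=O_p(n^{-1/2})$. Therefore
$$\sqrt n\{f(\widehat\mu_{n+1})-f(\mu)\}=\sqrt n\,g_*^\top h_{n+1}+o_p(1)=\frac1{\sqrt n}\sum_{t\le n}D_t^*+o_p(1).$$
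The two estimators have the same expansion. $\square$

### A.6 Proof of Theorem 3

For a member of $\mathcal M$, define $h_t$, $r_t$ and $B_t=B_t^0$ relative to its mean $\theta$. All constants in (i) and (ii) are uniform over $\mathcal M$. Lemma 4 gives
$$\Pr(B_t^c)\le Ce^{-ct},\qquad\mathbb E(\mathbb I_{B_t}r_t)\le Ct^{-1/2}.$$
Since $f$ is bounded, we always have $|Y_t|+|\Lambda_t(\theta)|+\widehat\sigma_t\le C\sqrt t$. Also, $\widehat\sigma_t\ge\tau$. In each sum below, the terms on $B_t^c$ therefore have bounded total expected absolute value.

On $B_t$, the bounds (5) and (12) hold, since their proofs use only the Lipschitz property. Because $\widehat m_t=m_t$, equation (10) becomes $\mathbb E(Y_t\mid\mathcal G_t)=\Lambda_t(\theta)$.

*(i)* On $B_t$, (5) gives $|\Lambda_t(\theta)-f(\theta)|\le Cr_t$. The martingale $\sum_{t\le n}D_t/\widehat\sigma_t$ has second moment at most $Cn$. Thus (4), with $V=f(\theta)$, has a uniformly bounded first absolute moment. The harmonic mean is at most the arithmetic mean, so $\mathbb E\widetilde\sigma_n\le C$. The product of (4) and $\widetilde\sigma_n$ is therefore uniformly bounded in probability.

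*(ii)* Take any sequence of members of $\mathcal M$, indexed by $n$. By (12) and Lemma 4, the average conditional variance of $D_t/\widehat\sigma_t$ tends to one in $L^1$. The martingale central limit theorem gives
$$\sqrt n\,\widetilde\sigma_n^{-1}\{\widetilde V_n-\overline\Lambda_n(\theta)\}\xrightarrow{d}N(0,1).$$
By Lemma 4 and Markov's inequality, $\theta$ belongs to the set defining $w_n$ with probability at least $1-C/\log n$. On that event, $|\overline\Lambda_n(\theta)-f(\theta)|\le w_n$. Since the sequence was arbitrary, (ii) follows.

*(iii)* Let $g_*=\nabla f(\mu)$. By (7), $\|\bar g_t-g_*\|\le Cr_t$ eventually. We also have $\mathbb E(\mathbb I_{B_t}\|g_t-\bar g_t\|)\le CM_t^{-1/2}$. The slope of $\overline\Lambda_n$ thus differs from $g_*$ by
$$O_p\Big\{\frac1n\sum_{t\le n}\big(t^{-1/2}+M_t^{-1/2}\big)\Big\}=O_p(1/\log n).$$
Step 2 of the proof of Theorem 1 gives $\overline\Lambda_n(\mu)-f(\mu)=o_p(n^{-1/2})$. The set defining $w_n$ lies within $O_p(\sqrt{\log n/n})$ of $\mu$. Taylor's formula now yields
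$$w_n\le o_p(n^{-1/2})+O_p\{(n\log n)^{-1/2}\}+O_p(\log n/n)=o_p(n^{-1/2}).\qquad\square$$

### A.7 Proof of Lemma 2

Let $p_*$ be the smallest positive transition probability, and take $\delta=p_*/2$. For $h\in\mathcal H$, the transition coordinates of each block sum to zero and vanish outside the true support. Every $\theta\in\mathbb B$ therefore describes a game with that support, whose positive transition probabilities are at least $p_*/2$.

*Lipschitz continuity.* Fix $\gamma<1$ and stationary strategies $x,y$, with state transition matrix $P_{x,y}$. The normalized discounted occupancy $\pi$ is the unique stationary distribution of
$$Q=\gamma P_{x,y}+(1-\gamma)\mathbf 1\nu^\top.$$
For each state $s$, let $w(s)$ be the sum, over spanning trees directed toward $s$, of the products of the $|\mathcal S|-1$ entries of $Q$ on the tree's edges. The Markov chain tree theorem states that $wQ=w$ (Anantharam and Tsoucas, 1989). Moreover, $w(s)>0$ whenever $\nu(s)>0$. Thus $\pi=w/\sum_sw(s)$.

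For $\theta,\theta'\in\mathbb B$, put $u=2\|\theta-\theta'\|/p_*\le2$. Corresponding entries of $Q$ differ by factors in $[e^{-u},e^u]$. Corresponding entries of $\pi$ therefore differ by factors in $[e^{-2|\mathcal S|u},e^{2|\mathcal S|u}]$. It follows that
$$|J_\gamma(x,y;\theta)-J_\gamma(x,y;\theta')|\le2(e^{2|\mathcal S|u}-1)+\|\theta-\theta'\|\le\kappa\|\theta-\theta'\|,$$
where $\kappa$ does not depend on $x$, $y$ or $\gamma$. This bound passes to the max–min value and to its limit as $\gamma\uparrow1$.

*Directional differentiability.* We use two standard facts (van den Dries, 1998). First, sets defined from polynomial inequalities by logical operations and real quantifiers are semialgebraic. Second, a semialgebraic function on an interval is piecewise monotone, with finitely many pieces.

The function $J_\gamma$ is rational in $(\gamma,x,y,\theta)$. By the first fact, its max–min value and the limit $V_1$ are semialgebraic. For $h\in\mathcal H$, the function $u\mapsto\{f(\mu+uh)-f(\mu)\}/u$ is thus semialgebraic, and it is bounded near zero. By the second fact, it has a limit as $u\downarrow0$.

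*Condition A3.* Let $e$ equal one on all reward coordinates and zero elsewhere. Then $V_\gamma(\theta+ue)=V_\gamma(\theta)+u$. A null vector of $\Sigma_z$ with a nonzero reward coordinate would express $R$ as a function of $S'$. When this is excluded, $e$ is orthogonal to the null space of $\Sigma$. Hence $e\in\mathcal H$. $\square$

### A.8 Proof of Theorem 4

Write $\Delta_t=\widehat J_t-J$. A bounded family that is continuous in a compact metric parameter obeys the uniform strong law of large numbers. Applying this to $\ell$ and $\ell^2$ gives, almost surely,
$$\|\Delta_t\|_\infty\to0,\qquad\widehat v_t-v(x_t,y_t)\to0,\tag{13}$$
where $v(x,y)=\operatorname{Var}\ell(x,y;W)$ is continuous.

The duality gap of $J$ is continuous, and vanishes exactly at saddle points. At $(x_t,y_t)$ it is at most $\epsilon_t+2\|\Delta_t\|_\infty$. By compactness, saddle points exist, and the distance $u_t$ from $(x_t,y_t)$ to their set tends to zero almost surely.

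Let $(x^\circ,y^\circ)$ be a nearest saddle point. By A5 and the inequality $J(x^\circ,y_t)\ge V$,
$$\widehat J_t(x_t,y_t)\ge\widehat J_t(x^\circ,y_t)-\epsilon_t\ge V+\Delta_t(x^\circ,y_t)-\epsilon_t.$$
In the same way, $J(x_t,y^\circ)\le V$ gives
$$\widehat J_t(x_t,y_t)\le V+\Delta_t(x_t,y^\circ)+\epsilon_t.$$
Subtracting $\Delta_t(x_t,y_t)$ from both inequalities, we obtain
$$|J(x_t,y_t)-V|\le\omega(\Delta_t,u_t)+\epsilon_t.\tag{14}$$

Fix $u>0$. Eventually $u_t\le u$, and
$$\limsup_n\frac1{\sqrt n}\sum_{t\le n}\mathbb E\,\omega(\Delta_t,u)\le2\limsup_t\sqrt t\,\mathbb E\,\omega(\Delta_t,u).$$
By A4, the right side tends to zero with $u$. Markov's inequality and (14) give
$$\sum_{t\le n}|J(x_t,y_t)-V|=o_p(\sqrt n).$$

Apply Lemma 3, with $\mathcal G_t$ the information available before $W_t$ and $\zeta_t$ are drawn, and with $B_t=\{\widehat\sigma_t\ge c\}$. For sufficiently small $c$, condition (a) follows from $\tau>0$, or from (13) and the positivity of $v$ on the compact set of saddle points. We have just proved (b). Condition (c) follows from (13).

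If the saddle point is unique, then $(x_t,y_t)\to(x_*,y_*)$. The second part of Lemma 3 then applies with $D_t^*=\ell(x_*,y_*;W_t)-V$. $\square$

### A.9 Proof of Theorem 5

*Step 1: the game.* Define
$$\mathcal C=\Big\{\tfrac12+\sum_{j\ge1}a_j5^{-j}:\ a_j\in\{-1,0,1\}\Big\}\subset[1/4,3/4],\qquad G\Big(\tfrac12+\sum_ja_j5^{-j}\Big)=\sum_j|a_j|\,5^{-j}.$$
If two digit sequences first differ at position $j$, the corresponding points are at least $5^{-j}/2$ apart. Their $G$-values differ by at most $(5/4)5^{-j}$. Thus $G$ is well defined and $3$-Lipschitz on the compact set $\mathcal C$. Call a subset of $\mathcal C$ a *cylinder* if it is obtained by fixing finitely many initial digits. Cylinders are compact and form a base for the topology of $\mathcal C$.

Take
$$\mathcal X=\mathcal C,\qquad\mathcal Y=\{-1,1\},\qquad\ell(x,y;W)=G(x)+3y(W-x).$$
For $t\ge2$, the function $\widehat J_t-J$ depends only on $y$, so A4 holds. The max–min value is
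$$V(\theta)=\max_{x\in\mathcal C}\{G(x)-3|\theta-x|\}.$$
It is $3$-Lipschitz and equals $G$ on $\mathcal C$.

*Step 2: uniformity on a cylinder.* Suppose that $T_n,S_n$ have the stated properties. Let $\Phi$ be the standard normal distribution function, and put
$$Z_n(\theta)=\sqrt n\{T_n-V(\theta)\}/S_n,\qquad u_n(\theta)=\mathbb E_\theta\Phi\{Z_n(\theta)\}.$$
For each $\theta\in\mathcal C$, there is an integer $L\ge1$ such that
$$\Pr\nolimits_\theta\{S_n\le L,\ |Z_n(\theta)|\le2\}\ge1/2\quad\text{for all }n\ge L.\tag{15}$$
For fixed $n$ and $L$, this probability is upper semicontinuous in $\theta$. To see this, sum over the finitely many samples and apply the reverse Fatou lemma to the auxiliary randomness. The set of $\theta$ satisfying (15) is therefore closed. By the Baire category theorem, (15) holds with a single $L$ throughout some cylinder.

Set $h=\Phi'(3)/(20L)$. Each $u_n$ is continuous, and $u_n(\theta)\to1/2$ for every $\theta\in\mathcal C$. A second application of Baire's theorem gives a smaller cylinder $\mathcal C'$ and an integer $N$ such that
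$$|u_n(\theta)-1/2|\le h^2\quad\text{for all }\theta\in\mathcal C'\text{ and }n\ge N.\tag{16}$$

*Step 3: three nearby models.* Let $\theta_0\in\mathcal C'$ have all its free digits equal to zero. For large $j$, the points $\theta_\pm=\theta_0\pm5^{-j}$ belong to $\mathcal C'$, and
$$V(\theta_\pm)=V(\theta_0)+5^{-j}.$$
Take $n=\lfloor h^225^j\rfloor$ and $h_j=\sqrt n\,5^{-j}$. Then $h_j\le h$, $h_j\to h$, and $Z_n(\theta_\pm)=Z_n(\theta_0)-h_j/S_n$.

Let $P_0,P_\pm$ be the corresponding laws of the sample, and let $\bar P=(P_++P_-)/2$. Put $a=25^{-j}/\{\theta_0(1-\theta_0)\}$, so that $na\le6h^2\le1$. Direct calculation gives
$$\chi^2(\bar P\,\|\,P_0)=\frac{(1+a)^n+(1-a)^n}2-1\le\cosh(na)-1\le36h^4.$$
The total variation distance between $\bar P$ and $P_0$ is thus at most $3h^2$. Consequently,
$$\frac{u_n(\theta_+)+u_n(\theta_-)}2\le\mathbb E_{\theta_0}\Phi\{Z_n(\theta_0)-h_j/S_n\}+3h^2\le u_n(\theta_0)-\frac{\Phi'(3)\,h_j}{2L}+3h^2.$$
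For the last inequality, the shift never increases $\Phi$. On the event in (15), it decreases $\Phi$ by at least $\Phi'(3)h_j/L$.

Apply (16) and let $j\to\infty$. This gives $\Phi'(3)h/(2L)\le5h^2$. By the choice of $h$, the left side equals $10h^2$, a contradiction. $\square$
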